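# A Short Proof of the Divergence Scaling of Fixed-Length, Binary-Output, One-to-One Distribution Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fixed-length, one-to-one distribution matcher with uniform input imitates a memoryless source by a uniform distribution on a codebook. For a binary target with parameter $0<p<1/2$, Schulte and Geiger showed that the smallest unnormalized divergence at output length $n$ is $\frac12\log_2 n+O(1)$, and that constant composition matching comes within a constant of it. A short proof of this theorem is given. The lower bound is obtained by sorting the codewords and summing a geometric series. It holds for every codebook and every $n$, and it improves the original asymptotic constant. A refinement determines the minimum divergence up to $o(1)$ for fixed $p$.

## I. Introduction

A distribution matcher (DM) invertibly encodes uniform data into strings that should resemble the output of a given memoryless source. If the DM is one-to-one and has fixed input and output lengths, then its output is uniform on a codebook. An example is the constant composition distribution matcher (CCDM) of [1], whose codewords all have the same type. Energy efficient signaling only needs a small divergence per symbol, but stealth communication [2] raises the question of how small the *unnormalized* divergence can be.

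Schulte and Geiger [3] answered this question for binary outputs. Fix a target that emits a one with probability $p$, $0<p<1/2$, and let $D_n^*$ be the smallest divergence of any codebook of length $n$. Their main result [3, eq. (34)] is

$$
\liminf_{n\to\infty}\Big(D_n^*-\tfrac12\log_2 n\Big)\ \ge\ c(p)-\frac{1-p}{1-2p}\log_2\frac{1-p}{p}, \tag{1}
$$

where

$$
c(p)=\frac12\log_2\frac{2\pi p(1-2p)^2}{1-p}.
$$

They also showed that CCDM has divergence $\frac12\log_2 n+O(1)$, so that its gap to the optimum is bounded.

The proof in [3] first shows that an optimal codebook consists of all strings up to some weight. It then estimates the size and the average weight of such a codebook, using two-sided bounds on partial binomial sums, a binomial identity, and a bound on entropy differences. The optimal weight limit is located with the CCDM analysis and Pinsker's inequality.

The authors of [4] extended the description of optimal codebooks to finite alphabets. Kramer [5] proved the $\frac12\log_2 n$ law in that generality by combining this description with the Bahadur–Ranga Rao theorem and a quantitative conditional limit theorem. In [6], the law was transferred to invertible images of memoryless sources. All earlier proofs that we know of identify the optimal codebook and then evaluate it.

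The proof given here (Section V) treats an arbitrary codebook directly. The $i$-th most likely codeword has target probability at most $\gamma_n/i$, where $\gamma_n$ is of order $1/\sqrt n$. Multiplying these inequalities gives (1) with a better constant. Neither the shape of the optimal codebook nor its size or average weight is needed. The only asymptotic tool is Stirling's formula near the mode of the binomial distribution, which also settles CCDM (Section IV).

The ingredients are classical. The bound $1/i$ on the $i$-th largest probability was used by Wyner [7]. The extra factor $1/\sqrt n$ is familiar from finite-length source coding [8], [9], and obtaining it from a geometric series is the idea of [10, Lemma 47]. The contribution of this work is the observation that such a rank bound suffices for the theorem of [3], including its constant.

Two further sections contain complements that the proof of (1) does not use. Section VI rederives the shape of optimal codebooks and finds the exact constant. Section VII recovers the $\frac12\log_2 n$ lower bound of [5] for nonuniform targets on finite alphabets.

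## II. Preliminaries

Until Section VII, the target distribution $P_{\mathsf A}$ is binary, and $p=P_{\mathsf A}(1)$ is fixed with $0<p<1/2$. The case $1/2<p<1$ follows by exchanging the letters. We put

$$
r=\frac{p}{1-p}\in(0,1).
$$

The *weight* $w(x)$ of a string $x\in\{0,1\}^n$ is its number of ones. A string of weight $k$ has target probability

$$
P_{\mathsf A}^n(x)=q_k:=(1-p)^n r^k,
$$

which decreases in $k$. We write $\mathcal C_k$ for the set of strings of weight at most $k$. Both $q_k$ and $\mathcal C_k$ are defined for all integers $k$.

Let $b_n(k)=\binom nk q_k$ be the binomial probabilities, with $b_n(k)=0$ for $k\notin\{0,\dots,n\}$, and define

$$
M_n=\max_k b_n(k),\qquad \gamma_n=\frac{M_n}{1-r}.
$$

We need the following special case of the de Moivre–Laplace theorem.

**Lemma 1** (Binomial probabilities near the mode). *If $k=np+O(1)$ as $n\to\infty$, then $b_n(k)$ and $M_n$ are both of the form*

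$$
\frac{1+o(1)}{\sqrt{2\pi np(1-p)}}.
$$

*Proof:* Stirling's formula gives

$$
b_n(k)=\frac{1+o(1)}{\sqrt{2\pi k(1-k/n)}}\Big(\frac{np}{k}\Big)^{k}\Big(\frac{n-np}{n-k}\Big)^{n-k}.
$$

The last two factors are $e^{np-k+o(1)}$ and $e^{k-np+o(1)}$, so their product tends to one. For $1\le k\le n$, we have $b_n(k)\ge b_n(k-1)$ exactly when $k\le(n+1)p$. Thus $M_n$ is attained at $\lfloor (n+1)p\rfloor=np+O(1)$. ∎

Since $1-r=(1-2p)/(1-p)$, Lemma 1 gives

$$
-\log_2\gamma_n=\tfrac12\log_2 n+c(p)+o(1). \tag{2}
$$

## III. Fixed-Length Matchers and Their Divergence

A fixed-length, one-to-one DM is an injective map from $\mathcal B^m$ to $\{0,1\}^n$, where the input alphabet $\mathcal B$ has $B\ge2$ letters. For a uniform input, the output has the uniform distribution $U_{\mathcal C}$ on the image $\mathcal C$ of the map. With $N=|\mathcal C|$, its informational divergence from the target is

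$$
\mathbb D(U_{\mathcal C}\Vert P_{\mathsf A}^n)=-\frac1N\log_2\prod_{x\in\mathcal C}\big(N P_{\mathsf A}^n(x)\big). \tag{3}
$$

As in [3], the optimum is taken without requiring $N$ to be a power of $B$. A *codebook* is thus any nonempty set $\mathcal C\subseteq\{0,1\}^n$, and $D_n^*$ is the minimum of (3) over all codebooks.

## IV. Analysis of CCDM

CCDM uses the weight $k$ for which the binary divergence $\mathbb D(k/n\,\Vert\, p)$ is smallest. This divergence increases as $k/n$ moves away from $p$ in either direction, so $k$ is $\lfloor np\rfloor$ or $\lceil np\rceil$. The codebook consists of $N$ strings of weight $k$, where $N$ is the largest power of $B$ not exceeding $\binom nk$.

By (3), its divergence is $D_n^{\rm cc}=-\log_2(Nq_k)$. Since $b_n(k)/B<Nq_k\le b_n(k)$, Lemma 1 gives

$$
\log_2\frac1{M_n}\ \le\ D_n^{\rm cc}\ \le\ \log_2\frac{B}{M_n}+o(1). \tag{4}
$$

In particular, $D_n^*\le D_n^{\rm cc}=\frac12\log_2 n+O(1)$.

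## V. Lower Bound for Arbitrary Codebooks

**Theorem 1** (Divergence lower bound). *Let $0<p<1/2$. For every $n\ge1$ and every codebook $\mathcal C\subseteq\{0,1\}^n$,*

$$
\mathbb D(U_{\mathcal C}\Vert P_{\mathsf A}^n)\ \ge\ -\log_2(e\gamma_n).
$$

*Proof:* For every integer $k$, the identity $q_k=q_{k-j}r^j$ gives

$$
|\mathcal C_k|\,q_k=\sum_{j\ge0}b_n(k-j)\,r^j\le\frac{M_n}{1-r}=\gamma_n. \tag{5}
$$

List the codewords as $x_1,\dots,x_N$ in order of nondecreasing weight. If $x_i$ has weight $k$, then $x_1,\dots,x_i$ all lie in $\mathcal C_k$, and so $i\,P_{\mathsf A}^n(x_i)\le|\mathcal C_k|\,q_k\le\gamma_n$. Hence

$$
\prod_{i=1}^N\big(NP_{\mathsf A}^n(x_i)\big)\le\frac{N^N}{N!}\,\gamma_n^N\le(e\gamma_n)^N, \tag{6}
$$

because $N^N/N!$ is one term of the series for $e^N$. Now apply (3). ∎

Inserting (2) into Theorem 1, we obtain

$$
\liminf_{n\to\infty}\Big(D_n^*-\tfrac12\log_2 n\Big)\ \ge\ c(p)-\log_2 e. \tag{7}
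$$

This is strictly stronger than (1) for every $0<p<1/2$, since $\ln(1/r)>1-r$ implies

$$
\frac{1-p}{1-2p}\log_2\frac{1-p}{p}=\frac{\log_2(1/r)}{1-r}>\log_2e.
$$

Together with (4), Theorem 1 also shows that $D_n^*=\frac12\log_2n+O(1)$ and that

$$
0\le D_n^{\rm cc}-D_n^*\le\log_2\frac{eB(1-p)}{1-2p}+o(1).
$$

This completes the proof of the main theorem of [3].

## VI. Optimal Codebooks and the Exact Constant

In this section we write $d(\mathcal C)=\mathbb D(U_{\mathcal C}\Vert P_{\mathsf A}^n)\ln2$ for the divergence in nats.

The next statement is [3, Lemma 5]; see also [4, Prop. 3] and [6, Thm. 1]. Those proofs differentiate twice with respect to the codebook size. We instead reduce the problem to maximizing a sum over the codewords.

**Lemma 2** (Shape of optimal codebooks). *Let $0<p<1/2$. Every codebook that attains $D_n^*$ equals $\mathcal C_k$ for some $k$.*

*Proof:* Let $\mathcal C$ be optimal, with $N$ codewords. Define

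$$
\tau=\frac{e^{-d(\mathcal C)-1}}{N},\qquad F(\mathcal S)=\sum_{x\in\mathcal S}\ln\frac{P_{\mathsf A}^n(x)}{\tau}.
$$

For a codebook $\mathcal S$ of size $L$, equation (3), the optimality of $\mathcal C$, and $1+\ln u\le u$ give

$$
F(\mathcal S)=L\Big(d(\mathcal C)-d(\mathcal S)+1+\ln\frac NL\Big)\le N=F(\mathcal C).
$$

The inequality is strict if $L\ne N$.

Now take $\mathcal S=\{x:P_{\mathsf A}^n(x)\ge\tau\}$, which is nonempty because $F(\mathcal C)>0$. This set contains exactly the strings whose terms in $F$ are nonnegative. Thus $F(\mathcal S)\ge F(\mathcal C)$, strictly so if $\mathcal C\not\subseteq\mathcal S$. It follows that $\mathcal C\subseteq\mathcal S$ and $L=N$. Therefore $\mathcal C=\mathcal S$, which is of the form $\mathcal C_k$. ∎

Using also that the probabilities $q_k$ form a geometric progression, we can extract the exact constant from (5).

**Theorem 2** (Exact constant). *Let $0<p<1/2$. For every $n\ge1$,*

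$$
D_n^*\ \ge\ -\log_2\gamma_n-\frac{r}{1-r}\log_2\frac1r. \tag{8}
$$

*As $n\to\infty$ with $p$ fixed, the codebook $\mathcal C_{\lfloor np\rfloor}$ attains this bound up to $o(1)$, and*

$$
\lim_{n\to\infty}\Big(D_n^*-\tfrac12\log_2 n\Big)=c(p)-\frac{p}{1-2p}\log_2\frac{1-p}{p}. \tag{9}
$$

*Proof:* Put $\lambda=\ln(1/r)$. For a codebook $\mathcal C$ of size $N$ and any integer $k$, we can write (3) as

$$
d(\mathcal C)=-\ln(Nq_k)-\frac\lambda N\sum_{x\in\mathcal C}\big(k-w(x)\big). \tag{10}
$$

A string $x$ lies in exactly $\max\{k-w(x),0\}$ of the sets $\mathcal C_{k-1},\mathcal C_{k-2},\dots$. Hence, by (5),

$$
\sum_{x\in\mathcal C}\big(k-w(x)\big)\le\sum_{j\ge1}|\mathcal C_{k-j}|\le\frac{\gamma_n}{q_k}\cdot\frac r{1-r}.
$$

Choose the integer $k$ for which $t=\gamma_n/(Nq_k)$ lies in $[1,1/r)$. Then

$$
d(\mathcal C)+\ln\gamma_n\ \ge\ \ln t-\frac{\lambda r}{1-r}\,t.
$$

The right-hand side is concave in $t$, and it equals $-\lambda r/(1-r)$ at both $t=1$ and $t=1/r$. This proves (8).

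Next, let $k=\lfloor np\rfloor$ and $\mathcal C=\mathcal C_k$. The ratios $b_n(k-j)/M_n$ lie in $[0,1]$, and by Lemma 1 they tend to one for each fixed $j$. Dominated convergence gives

$$
\frac{Nq_k}{M_n}=\sum_{j\ge0}\frac{b_n(k-j)}{M_n}\,r^j\to\frac1{1-r}
$$

and

$$
\frac{q_k}{M_n}\sum_{x\in\mathcal C}\big(k-w(x)\big)=\sum_{j\ge0}\frac{b_n(k-j)}{M_n}\,jr^j\to\frac r{(1-r)^2}.
$$

By (10), we get $d(\mathcal C)=-\ln\gamma_n-\lambda r/(1-r)+o(1)$. The limit (9) now follows from (2) and $r/(1-r)=p/(1-2p)$. ∎

The true limit thus exceeds the right-hand side of (1) by exactly $\log_2\frac{1-p}{p}$.

## VII. Larger Output Alphabets

The following lower bound is due to Kramer [5]. We derive it from (5) by conditioning.

**Theorem 3** (Finite alphabets). *Let $P_{\mathsf A}$ be a nonuniform distribution with full support on a finite alphabet $\mathcal A$. There is a constant $K$, depending only on $P_{\mathsf A}$, such that for all $n\ge1$ and all nonempty $\mathcal C\subseteq\mathcal A^n$,*

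$$
\mathbb D(U_{\mathcal C}\Vert P_{\mathsf A}^n)\ge\tfrac12\log_2n-K.
$$

*Proof:* Name two letters $0$ and $1$ so that $P_{\mathsf A}(0)>P_{\mathsf A}(1)$. Put $s=P_{\mathsf A}(0)+P_{\mathsf A}(1)$ and $p=P_{\mathsf A}(1)/s$. Consider the binary source with parameter $p$ at any length $\ell\ge0$, where $M_0=1$. For $\tau>0$, apply (5) to the largest integer $k$ with $q_k\ge\tau$. This shows that at most $\gamma_\ell/\tau$ binary strings of length $\ell$ have probability at least $\tau$.

Partition $\mathcal A^n$ into classes by fixing the positions and values of all letters outside $\{0,1\}$. Conditioned on a class $\mathcal G$ with $\ell$ remaining positions, the target is the above binary source of length $\ell$. Thus $\mathcal G$ contains at most $P_{\mathsf A}^n(\mathcal G)\gamma_\ell/\tau$ strings with $P_{\mathsf A}^n(x)\ge\tau$.

By Lemma 1, there is a constant $\kappa$ with $\gamma_\ell\le\kappa/\sqrt{\ell+1}$ for all $\ell\ge0$. Let $\mathsf L$ be binomial with parameters $n$ and $s$. Summing over the classes and using Jensen's inequality, we find

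$$
\tau\,\big|\{x:P_{\mathsf A}^n(x)\ge\tau\}\big|\le\mathbb E[\gamma_{\mathsf L}]\le\kappa\sqrt{\mathbb E\Big[\frac1{\mathsf L+1}\Big]}=\kappa\sqrt{\frac{1-(1-s)^{n+1}}{s(n+1)}}\le\frac{\kappa}{\sqrt{sn}}.
$$

List the codewords in order of nonincreasing probability and take $\tau=P_{\mathsf A}^n(x_i)$. This gives $iP_{\mathsf A}^n(x_i)\le\kappa/\sqrt{sn}$. Hence (6) holds with $\kappa/\sqrt{sn}$ in place of $\gamma_n$, and the claim follows with $K=\log_2(e\kappa/\sqrt s)$. ∎

## VIII. Conclusion and Outlook

For a biased binary memoryless target, the lower bound of Schulte and Geiger follows from the two inequalities (5) and (6) and Stirling's formula. Inequality (5) also yields the exact constant for binary targets and the $\frac12\log_2n$ lower bound for nonuniform targets of full support on finite alphabets.

Step (6) does not use independence. For any target whose $i$-th largest probability is at most $\gamma/i$ for all $i$, every codebook has divergence at least $-\log_2(e\gamma)$. Estimating $\gamma$ for sources with memory is therefore a possible route to lower bounds beyond the class treated in [6].
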